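# The null distribution of the asymmetric influence measure in Gaussian high dimensional regression: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Barry et al. (2020) state that their asymmetric influence measure, summed over $q$ expectile levels and multiplied by $n^2$, has a $\chi^2(q)$ null limit. As printed, this theorem is false, so it cannot be proved at full strength. We give a counterexample and a short second-moment proof of the correct result. For Gaussian data, known centering and scale parameters, and a predictor correlation matrix whose largest eigenvalue is $o(p)$, the limit is an explicit quadratic function of one standard normal variable. For Gaussian data, known parameters and fixed distinct levels, the $\chi^2(q)$ limit holds if and only if $q=1$, the level is $1/2$, and this eigenvalue condition is met. Our proof therefore covers every case in which the published conclusion is true, including the theorem of Zhao et al. (2013) for standardized predictors.

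**KEYWORDS** Asymmetric correlation; counterexample; expectile; high dimensional regression; influence measure

## 1. Introduction

An influence measure becomes a test once its distribution on clean data is known. That distribution fixes the cutoff, and an error in it changes how many good observations are discarded.

In classical regression, Cook (1977) measured influence by the change in the least squares fit after one observation is deleted. For many predictors, Zhao et al. (2013) used the change in the marginal correlations instead. They proved that the resulting high dimensional influence measure (HIM) has a $\chi^2(1)$ limit. Their proof expands the statistic into four terms and bounds the variance of each. The dominant term is the squared response times the squared length of the predictor vector.

Later, Zhao et al. (2019) studied extremes of HIM over random subsamples. Their argument separates the deleted observation from the average of the others, and controls this average uniformly under a growth restriction on $\log p$. These two papers contain the closest proofs known to us. We take the separation from the second and the form of the dominant term from the first.

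Barry et al. (2020) centered the correlations at expectiles (Newey and Powell 1987) and added the measures obtained at $q$ levels. Their Theorem 1 assigns a $\chi^2(q)$ limit to this sum, called asymHIM. The same degrees of freedom appear in a subsequent multiple deletion procedure (Barry et al. 2021).

In this paper, we show that this theorem is false as printed and prove a corrected version. For Gaussian data with known parameters and no dominant eigenvalue in the predictor correlation matrix, all $q$ terms are asymptotically functions of the same standardized response. Adding levels therefore adds no degrees of freedom. We did not have access to the supplementary proof of Barry et al. (2020), and our counterexample concerns the statement itself.

The proof of the corrected theorem keeps the statistic as the squared length of a vector. One second moment removes the average of the other observations, and two more evaluate what remains. It needs no four-term expansion, no variance of a double sum over observations, and no relation between $n$ and $p$.

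Section 2 defines the measures and states the results. Section 3 illustrates the effect on the cutoff, and Section 4 concludes. Complete proofs are in the Supplementary material at the end of the paper.

## 2. Models and methods

### Notation

For $\mathbf a,\mathbf b\in\mathbb R^p$ we use the **normalized** inner product and norm

$$\langle\mathbf a,\mathbf b\rangle=p^{-1}\mathbf a^\top\mathbf b,\qquad \|\mathbf a\|^2=\langle\mathbf a,\mathbf a\rangle .$$

The vector of ones $\mathbf 1$ thus has norm one. The letter $Z$ denotes a standard normal variable. Limits are taken along any sequence with $\min(n,p)\to\infty$.

Clean observations $(y_i,\mathbf x_i)$, $1\le i\le n$, are independent copies from the model

$$y=\beta_0+\mathbf x^\top\boldsymbol\beta_1+\varepsilon ,\tag{1}$$

where $\varepsilon$ is independent of $\mathbf x$. The noise and each predictor have positive variance. Let $s_j$ be the standard deviation of the $j$th predictor. Let $z_i$ and $\mathbf u_i$ be $y_i$ and $\mathbf x_i$ with every coordinate standardized to mean zero and variance one. We put

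$$\mathbf R=\mathbb E[\mathbf u_i\mathbf u_i^\top],\qquad \boldsymbol\rho=\mathbb E[z_i\mathbf u_i],\qquad \lambda=\lambda_{\max}(\mathbf R)/p .$$

Since $\operatorname{tr}\mathbf R=p$, we have $\lambda\le1$.

### 2.1. Expectiles of normal variables

For $\tau\in(0,1)$, the expectile $\mu_\tau(Y)$ is the unique solution $m$ of

$$\tau\,\mathbb E(Y-m)_+=(1-\tau)\,\mathbb E(m-Y)_+ .$$

The asymmetric variance is $\sigma_\tau^2(Y)=\mathbb E(Y-\mu_\tau(Y))^2$. Write $e_\tau=\mu_\tau(Z)$. The defining equation shows that $e_{1-\tau}=-e_\tau$, that $e_\tau=0$ only for $\tau=1/2$, and that for $s>0$

$$\mu_\tau(m+sZ)=m+se_\tau,\qquad \sigma_\tau^2(m+sZ)=s^2(1+e_\tau^2).\tag{2}$$

### 2.2. The influence measures (HIM and asymHIM)

Let $\mu_{j\tau},\sigma_{j\tau}$ be these parameters for the $j$th predictor, and $\mu_\tau,\sigma_\tau$ those for the response. As in the theorem under study, they are taken as known. The vector $\hat{\boldsymbol\rho}_\tau$ of sample asymmetric correlations has coordinates

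$$\hat\rho_{\tau j}=\frac1n\sum_{i=1}^n\frac{(x_{ij}-\mu_{j\tau})(y_i-\mu_\tau)}{\sigma_{j\tau}\,\sigma_\tau}.$$

We write $\rho_{\tau j}$ for the expectation of $\hat\rho_{\tau j}$, and $\hat{\boldsymbol\rho}^{(k)}_\tau$ for the corresponding average over the $n-1$ indices $i\ne k$. For fixed distinct levels $\tau_1,\dots,\tau_q$, define

$$D_{\tau k}=\|\hat{\boldsymbol\rho}_\tau-\hat{\boldsymbol\rho}_\tau^{(k)}\|^2,\qquad \mathrm{asymD}_k=\sum_{l=1}^qD_{\tau_lk}.$$

HIM is the case $q=1$, $\tau_1=1/2$.

### 2.3. Asymptotic properties of asymHIM

The conditions of Barry et al. (2020) are as follows.

**H1.** For each $\tau$ and $j$, the value $\rho_{\tau j}$ does not depend on $p$.

**H2.** For each $\tau$, the eigenvalues $\lambda_{\tau j}$ of $\boldsymbol\Sigma_\tau=\mathbb E[(\mathbf x-\mu_\tau(\mathbf x))(\mathbf x-\mu_\tau(\mathbf x))^\top]$ satisfy $\sum_j\lambda_{\tau j}^2=O(p^r)$ for some $0\le r<2$.

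**H3.** The predictor vector and the noise are normal.

Their Theorem 1 asserts that, for clean data and known parameters, H1–H3 imply

$$n^2\mathrm{asymD}_k\to\chi^2(q)\quad\text{in distribution}.\tag{3}$$

We have written H2 in the form used by Zhao et al. (2013) and Barry et al. (2021). Reading it as a bound $O(p^r)$ on each eigenvalue gives a weaker condition, so our counterexamples apply to both readings.

The statistic does not change when a predictor is rescaled, whereas H2 does. We replace H1 and H2 by one scale-free condition.

**H2\*.** $\lambda_{\max}(\mathbf R)=o(p)$, that is, $\lambda\to0$.

**Theorem 1.** *Assume H2\* and H3, clean data and known parameters. For every fixed $\tau$ and any index $k$,*

$$n^2D_{\tau k}=f_\tau(z_k)+o_P(1),\qquad f_\tau(z)=\frac{(z-e_\tau)^2+e_\tau^2z^2}{(1+e_\tau^2)^2}.$$

*Consequently, with $e_l=e_{\tau_l}$,*

$$n^2\mathrm{asymD}_k\to AZ^2-2BZ+C\quad\text{in distribution},\tag{4}$$

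*where*

$$A=\sum_{l=1}^q\frac1{1+e_l^2},\qquad B=\sum_{l=1}^q\frac{e_l}{(1+e_l^2)^2},\qquad C=\sum_{l=1}^q\frac{e_l^2}{(1+e_l^2)^2}.$$

For HIM the limit is $Z^2$. This recovers Theorem 1 of Zhao et al. (2013) for standardized predictors, without their analogue of H1 and with a weaker eigenvalue condition. The next result shows that no other choice of conditions on a Gaussian design can extend (3) beyond this case.

**Theorem 2.** *Assume H3, clean data, known parameters and fixed distinct levels. Then (3) holds if and only if $q=1$, $\tau_1=1/2$ and H2\* holds.*

We can now settle the published statement.

**Corollary 3.** *Assume clean data, known parameters and fixed distinct levels.*

*(a) For every choice of levels, some model satisfies H1–H3 and violates (3). Except in the case $q=1$, $\tau_1=1/2$, this model can have independent predictors.*

*(b) Suppose that H3 holds, that $\min_js_j\ge s_0$ for a constant $s_0>0$, and that H2 holds in its sum-of-squares form at the levels $\tau_1,\dots,\tau_q$. Then necessarily $q=1$ and $\tau_1=1/2$, and (3) holds.*

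Part (b) proves the published theorem under the added convention that the predictors are standardized. It also shows that, under this convention, no model satisfies the hypotheses at any level other than $1/2$. Theorem 1 does apply to standardized predictors at all levels.

In practice the parameters are estimated. Write $x_{i0}=y_i$, and let the index $j=0$ refer to the response. Put

$$Q_j=(\hat\mu_{j\tau}-\mu_{j\tau})/\sigma_{j\tau},\qquad T_j=\sigma_{j\tau}/\hat\sigma_{j\tau}.$$

We use the moment bounds that follow from condition H4 of Barry et al. (2020).

**H4.** At each level used, $\max_{0\le j\le p}\mathbb E[Q_j^8+(T_j-1)^8]=O(n^{-4})$.

**Proposition 4.** *Assume H3, H4 and clean data. Substitute the same estimates for the parameters in both $\hat{\boldsymbol\rho}_\tau$ and $\hat{\boldsymbol\rho}_\tau^{(k)}$. Then $n^2\mathrm{asymD}_k$ changes by $O_P(n^{-1/2})$, and Theorems 1 and 2 remain valid.*

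The proposition does not cover estimates recomputed after each deletion. Nor does it cover the quantile and median absolute deviation version used in the computations of Barry et al. (2020), whose estimates target different parameters.

## 3. Numerical illustration

If the levels are symmetric about $1/2$, then $B=0$ and the limit (4) is $A\chi^2(1)+C$. Under the assumptions of Theorem 1, a cutoff of fixed asymptotic size $\alpha$ is then $A\chi^2_{1-\alpha}(1)+C$.

For the levels $(0.25,0.5,0.75)$ we have $e_{0.75}\approx0.4363$, so the limit is approximately

$$2.680\,\chi^2(1)+0.269 .$$

Its mean, about $2.95$, is close to that of $\chi^2(3)$. Its variance is about $14.4$ instead of $6$. Table 1 gives the resulting error rates, computed from the limit law.

**Table 1.** Cutoffs for one observation at the levels $(0.25,0.5,0.75)$.

| Nominal size | $\chi^2(3)$ cutoff | Its limiting rejection probability | Corrected cutoff |
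|---|---|---|---|
| 0.05 | 7.81 | 0.093 | 10.56 |
| 0.01 | 11.34 | 0.042 | 18.05 |
| 0.0005 | 17.73 | 0.011 | 32.74 |

The last row uses the individual size of a 5% Bonferroni procedure with 100 tests. At that size, the limiting rejection probability is about 21 times the nominal one.

## 4. Conclusion

For Gaussian data with known parameters and distinct levels, the $\chi^2(q)$ limit of asymHIM holds only when the measure reduces to HIM. If the predictor correlation matrix has largest eigenvalue $o(p)$, one short argument gives both the HIM theorem and the correct limit at all other levels. The corrected cutoff is as easy to compute as the original one.

Our results concern one observation and a fixed test size. Family-wise error control as $n$ grows requires tail approximations that we have not proved. The subsample statistics of Barry et al. (2021) also need a separate analysis.

## References

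Barry, A., N. Bhagwat, B. Misic, J.-B. Poline, and C. M. T. Greenwood. 2020. Asymmetric influence measure for high dimensional regression. *Communications in Statistics - Theory and Methods*. doi:10.1080/03610926.2020.1841793.

Barry, A., N. Bhagwat, B. Misic, J.-B. Poline, and C. M. T. Greenwood. 2021. An algorithm-based multiple detection influence measure for high dimensional regression using expectile. arXiv:2105.12286.

Cook, R. D. 1977. Detection of influential observation in linear regression. *Technometrics* 19 (1):15–18.

Newey, W. K., and J. L. Powell. 1987. Asymmetric least squares estimation and testing. *Econometrica* 55 (4):819–47.

Zhao, J., C. Leng, L. Li, and H. Wang. 2013. High-dimensional influence measure. *The Annals of Statistics* 41 (5):2639–67. arXiv:1311.6636.

Zhao, J., C. Liu, L. Niu, and C. Leng. 2019. Multiple influential point detection in high dimensional regression spaces. *Journal of the Royal Statistical Society: Series B* 81 (2):385–408. arXiv:1609.03320.

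## Supplementary material

### S.1. Proof of Theorem 1

Fix $\tau$ and write $e=e_\tau$. By (2), $\hat{\boldsymbol\rho}_\tau$ is the average of the vectors

$$\mathbf w_i=\frac{(z_i-e)(\mathbf u_i-e\mathbf 1)}{1+e^2}=\frac{\mathbf v_i+e^2\mathbf 1}{1+e^2},\qquad\text{where }\ \mathbf v_i=(z_i-e)\mathbf u_i-ez_i\mathbf 1 .$$

We have $n(\hat{\boldsymbol\rho}_\tau-\hat{\boldsymbol\rho}^{(k)}_\tau)=\mathbf w_k-(n-1)^{-1}\sum_{i\ne k}\mathbf w_i$. The constant $e^2\mathbf 1$ cancels, so

$$(1+e^2)^2\,n^2D_{\tau k}=\|\mathbf v_k-\bar{\mathbf v}\|^2,\qquad \bar{\mathbf v}=\frac1{n-1}\sum_{i\ne k}\mathbf v_i.\tag{5}$$

We use two facts about $\mathbf u_k\sim\mathcal N(\mathbf 0,\mathbf R)$. For any fixed vector $\mathbf a$,

$$\mathbb E\langle\mathbf a,\mathbf u_k\rangle^2=\frac{\mathbf a^\top\mathbf R\mathbf a}{p^2}\le\lambda\|\mathbf a\|^2,\qquad \mathbb E(\|\mathbf u_k\|^2-1)^2=\frac{2\operatorname{tr}\mathbf R^2}{p^2}\le2\lambda.\tag{6}$$

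The second follows by diagonalizing $\mathbf R$ and using $\operatorname{Var}Z^2=2$ and $\operatorname{tr}\mathbf R=p$.

*The other observations.* The $\mathbf v_i$ are independent with mean $\boldsymbol\rho$. By Cauchy–Schwarz and (6),

$$\|\boldsymbol\rho\|^2=\mathbb E[z_k\langle\boldsymbol\rho,\mathbf u_k\rangle]\le\sqrt\lambda\,\|\boldsymbol\rho\|,$$

so $\|\boldsymbol\rho\|^2\le\lambda$. The $j$th coordinate of $\mathbf v_i$ differs by a constant from $(z_i-e)(u_{ij}-e)$. By Cauchy–Schwarz again, its variance is at most $K=\mathbb E(Z-e)^4$. Hence

$$\mathbb E\|\bar{\mathbf v}\|^2\le\lambda+\frac K{n-1}.\tag{7}$$

So far we have not used H2\*. Under that condition, (7) gives $\|\bar{\mathbf v}\|=o_P(1)$.

*The deleted observation.* By (6) and H2\*, $\|\mathbf u_k\|^2\to1$ and $\langle\mathbf 1,\mathbf u_k\rangle\to0$ in probability. Since $z_k$ is standard normal,

$$\begin{aligned}\|\mathbf v_k\|^2&=(z_k-e)^2\|\mathbf u_k\|^2-2ez_k(z_k-e)\langle\mathbf 1,\mathbf u_k\rangle+e^2z_k^2\\&=(z_k-e)^2+e^2z_k^2+o_P(1).\end{aligned}$$

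In particular $\|\mathbf v_k\|=O_P(1)$, so $\|\mathbf v_k-\bar{\mathbf v}\|^2=\|\mathbf v_k\|^2+o_P(1)$. Substitution in (5) proves the first assertion. Summing over the $q$ levels and applying Slutsky's theorem gives (4). ∎

### S.2. Proof of Theorem 2

Sufficiency follows from Theorem 1, because $f_{1/2}(z)=z^2$. For necessity, assume (3).

*Condition H2\* must hold.* Otherwise $\lambda\ge\lambda_0>0$ along a subsequence. We show that the upper tail of the statistic is then too heavy. Use the notation of S.1 with $\tau=\tau_1$.

Let $\mathbf a$ be a leading eigenvector of $\mathbf R$ with $\|\mathbf a\|=1$, and put $g=\langle\mathbf a,\mathbf u_k\rangle\sim\mathcal N(0,\lambda)$. Choose the sign of $\mathbf a$ so that the correlation $c$ between $g$ and $z_k$ is nonnegative. The independent noise in (1) ensures that $c<1$. By joint normality,

$$g=\sqrt\lambda\,\bigl(cz_k+\sqrt{1-c^2}\,z'\bigr),$$

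where $z'$ is standard normal, independent of $z_k$, and a function of the $k$th observation.

By (7) and Markov's inequality, $\mathbb P(\|\bar{\mathbf v}\|\le2)\ge1/2$ for large $n$. As $\bar{\mathbf v}$ is independent of the $k$th observation, the event

$$E_t=\{z_k\ge t,\ z'\ge t,\ \|\bar{\mathbf v}\|\le2\}$$

has probability at least $\frac12\mathbb P(Z\ge t)^2$.

Take $t>2|e|$. On $E_t$ we have $z_k-e\ge z_k/2$. We also have $g\ge\sqrt{\lambda_0}\,t$, because $c+\sqrt{1-c^2}\ge1$. Using $|\langle\mathbf a,\mathbf 1\rangle|\le1$, we obtain on this event

$$\|\mathbf v_k-\bar{\mathbf v}\|\ge\langle\mathbf a,\mathbf v_k\rangle-2\ge z_k\Bigl(\tfrac12\sqrt{\lambda_0}\,t-|e|\Bigr)-2\ge\tfrac14\sqrt{\lambda_0}\,t^2 .$$

The last inequality holds for all $t\ge t_0$, where $t_0$ depends only on $\lambda_0$ and $e$.

Put $\gamma=\lambda_0/\{16(1+e^2)^2\}$. By (5), $n^2\mathrm{asymD}_k\ge n^2D_{\tau_1k}\ge\gamma t^4$ on $E_t$. For fixed $t\ge t_0$, pass to the limit in (3) along the subsequence:

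$$\tfrac12\,\mathbb P(Z\ge t)^2\le\mathbb P(\chi^2(q)\ge\gamma t^4)\le2^{q/2}\exp(-\gamma t^4/4).$$

The last step is Markov's inequality for $\exp(\chi^2(q)/4)$. As $t\to\infty$, the left side is $\exp\{-(1+o(1))t^2\}$. This is a contradiction, so H2\* holds.

*Every level must equal $1/2$.* Theorem 1 now shows that $\sum_lf_{\tau_l}(Z)$ has the $\chi^2(q)$ distribution. Completing the square gives

$$f_\tau(z)=\frac1{1+e_\tau^2}\Bigl(z-\frac{e_\tau}{1+e_\tau^2}\Bigr)^2+\frac{e_\tau^4}{(1+e_\tau^2)^3}.$$

If some $e_l\neq0$, the sum is bounded below by a positive constant. A chi-square variable, however, falls in every neighborhood of zero with positive probability. Thus every $\tau_l$ equals $1/2$, and $q=1$ because the levels are distinct. ∎

### S.3. Proof of Corollary 3

Let $\boldsymbol\Sigma$ be the covariance matrix of $\mathbf x$ and let $\mathbf s=(s_1,\dots,s_p)^\top$. By (2),

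$$\boldsymbol\Sigma_\tau=\boldsymbol\Sigma+e_\tau^2\,\mathbf s\mathbf s^\top.\tag{8}$$

(a) Let $g_{i0},g_{i1},\dots$ and $\varepsilon_i$ be independent standard normal variables. Take

$$x_{ij}=g_{ij}/j,\qquad y_i=x_{i1}+\varepsilon_i .$$

Condition H3 holds. Condition H1 holds because the law of $(x_{ij},y_i)$ does not depend on $p$. By (8), $\operatorname{tr}\boldsymbol\Sigma_\tau\le(1+e_\tau^2)\pi^2/6$, so H2 holds with $r=0$ at every level. Here $\mathbf R=\mathbf I$, so the limit is (4). By Theorem 2, (3) fails unless $q=1$ and $\tau_1=1/2$.

For that remaining case, take $x_{ij}=(g_{i0}+g_{ij})/j$ and again $y_i=x_{i1}+\varepsilon_i$. Conditions H1–H3 hold for the same reasons, with the trace bound doubled. Now $\mathbf R=(\mathbf I+\mathbf 1\mathbf 1^\top)/2$, so $\lambda>1/2$, and (3) fails by Theorem 2.

(b) At each level used, (8) and H2 give

$$e_l^2s_0^2\,p\le\lambda_{\max}(\boldsymbol\Sigma_{\tau_l})=O(p^{r/2})=o(p).$$

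Hence every $e_l$ is zero, so $q=1$, $\tau_1=1/2$ and $\boldsymbol\Sigma_{\tau_1}=\boldsymbol\Sigma$. It follows that $\lambda_{\max}(\mathbf R)\le\lambda_{\max}(\boldsymbol\Sigma)/s_0^2=o(p)$. Theorem 1 gives (3). ∎

### S.4. Proof of Proposition 4

Fix a level. For $0\le j\le p$, let $\xi_{ij}=(x_{ij}-\mu_{j\tau})/\sigma_{j\tau}$, and let $\hat\xi_{ij}$ be its estimated version. The $\xi_{ij}$ share one normal law, and

$$\hat\xi_{ij}-\xi_{ij}=(T_j-1)\xi_{ij}-T_jQ_j .$$

By H4 and Hölder's inequality, this difference is $O(n^{-1/2})$ in $L^4$, uniformly in $i$ and $j$. The $j$th coordinate of $\mathbf w_i$ changes by

$$\hat\xi_{ij}\hat\xi_{i0}-\xi_{ij}\xi_{i0}=(\hat\xi_{ij}-\xi_{ij})\hat\xi_{i0}+\xi_{ij}(\hat\xi_{i0}-\xi_{i0}),$$

which is therefore $O(n^{-1/2})$ in $L^2$, again uniformly.

By Minkowski's inequality, $\mathbf w_k-(n-1)^{-1}\sum_{i\ne k}\mathbf w_i$ changes by a vector $\boldsymbol\Delta$ with $\mathbb E\|\boldsymbol\Delta\|^2=O(n^{-1})$. Before the substitution its norm is $O_P(1)$, since $\mathbb E\|\mathbf v_k-\bar{\mathbf v}\|^2\le2K$. Its squared norm, $n^2D_{\tau k}$, thus changes by $O_P(n^{-1/2})$. Summing over the levels completes the proof. ∎
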